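# The Price of an Unknown Prior in Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline learner sees one noisy estimate for each of $K$ actions and must choose one action. If the rewards are i.i.d. from a known prior, choosing the largest posterior mean is optimal. We determine how much of this value can be secured when the prior is unknown and the Gaussian noise levels are unequal. Earlier guarantees required many actions to have small noise relative to the unknown prior. We give a prior-free policy that is within a factor $\mathcal O(\sqrt{\log K}/\log\log K)$ of the Bayes-optimal value, for every prior on $[0,\infty)$ with finite mean and every noise profile. We prove that no policy achieves a better order. The same policy is within a constant factor for every prior with a monotone hazard rate. It is also within a constant factor for every prior when it receives any fixed fraction more data than the Bayes-optimal policy.

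## 1 Overview

### 1.1 Context and Scope

Logged data covers actions unevenly. In an advertising system, a few ads have accurate reward estimates and most have noisy ones. The largest estimate then tends to come from a noisy action. A known prior resolves this, since posterior means discount each estimate by the right amount. However, the right discount depends on the upper tail of the prior, which the data may say little about.

Bax et al. (2012) introduced the standard model of this problem. Rewards are i.i.d. from an unknown distribution and are observed through Gaussian noise with known, unequal variances. They proposed subtracting a multiple of the standard deviation from each estimate.

Azizzadenesheli et al. (2023) asked whether such rules approximate the Bayes-optimal policy, and whether better rules exist. They showed that choosing the largest estimate can lose a factor $\Omega(K)$. They also showed that linear penalties can lose $\Omega(\log K)$, even for priors with a monotone hazard rate (MHR). Their positive results give a constant factor under a *small-noise condition*: a constant fraction of the actions, or $K^{\Omega(1)}$ actions for MHR priors, must have noise that is small relative to the expected maximum reward.

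This leaves open what can be achieved for arbitrary noise. To our knowledge, neither a nontrivial guarantee nor a growing lower bound against all policies was known.

### 1.2 Contributions

We settle this question up to absolute constants.

1. We design *prior-free selection* (`pfS`), which loses a factor $\mathcal O(\sqrt{\log K}/\log\log K)$ for all priors and all noise profiles (Theorem 1).
2. We prove a matching lower bound for every policy, already for two-point priors (Theorem 2).
3. For MHR priors, `pfS` loses only a constant factor, with no condition on the noise (Theorem 3).
4. For all priors, `pfS` loses only a constant factor against a Bayes-optimal policy whose noise is larger by a fixed factor $1+\epsilon$ (Theorem 4).

### 1.3 Related Work

*Offline bandits.* Pessimistic policies have suboptimality bounds that depend on the coverage of the best action (Jin et al., 2021; Rashidinejad et al., 2021). Xiao et al. (2021) show that instance-optimal regret is impossible. Mahdian et al. (2022) approximate the minimax regret for known noise distributions and adversarial rewards. We instead compare with the optimal value separately for each prior. One of our components applies pessimism to averages of actions, as do Zhang et al. (2024).

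*Empirical Bayes selection.* Coey and Hung (2022) and Gu and Koenker (2023) estimate the prior in order to select a fraction of the units. When a single unit is selected, most of the value can come from events too rare to estimate. Our lower bound applies to empirical Bayes rules too.

*Tools.* We use ex ante relaxation (Alaei, 2014), the splitting of a Gaussian observation by added noise (Rasines and Young, 2023; Leiner et al., 2025), and the idea of an empirical null (Efron, 2004). Our thresholds form a weighted Bonferroni test, whose optimal weights for known effect sizes are due to Spjøtvoll (1972); see also Roeder and Wasserman (2009). Our main technical step finds one weight vector that works for all effect sizes. It uses the classical approximation of a convex function by few tangents (Rote, 1992).

## 2 Setting

There are $K\ge16$ actions. Their rewards and estimates are generated as

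$$\theta_i\sim\nu,\qquad Y_i=\theta_i+\sigma_iZ_i,\qquad Z_i\sim\mathcal N(0,1),\qquad i\in[K],$$

where all $\theta_i$ and $Z_i$ are independent. The prior $\nu$ is supported on $[0,\infty)$ and has mean $\bar\theta\in(0,\infty)$. The noise profile $0<\sigma_1\le\dots\le\sigma_K$ is known. For example, $Y_i$ may be the average of the logged Gaussian rewards of action $i$.

A policy $\pi$ maps $(Y,\sigma)$ to a possibly random action $A$. Its value and the Bayes-optimal value are

$$V(\pi;\nu,\sigma)=\mathbb E[\theta_A],\qquad V_*(\nu,\sigma)=\sup_\pi V(\pi;\nu,\sigma).$$

It is standard that acting greedily on posterior means attains $V_*$ (see Aouali, 2026, for the off-policy setting). That policy depends on $\nu$. A *prior-free* policy does not.

A distribution is *MHR* if its survival function is log-concave on $\mathbb R$.

**Notation.** Let $Q$ be the standard Gaussian tail function and $z=Q^{-1}$. Define

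$$\rho(x)=\frac{\sqrt x}{\log x},\qquad \Psi(x)=\frac{1-(1-x)_+^2}{2}.$$

The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 3 Algorithm

### 3.1 Levels and Scores

Fix a sufficiently large absolute constant $j_0$ and let $J=\lfloor\log_2K\rfloor$. If $J<j_0$, `pfS` returns action 1. This loses only a constant factor because $V_*\le K\bar\theta$.

Otherwise, *level* $j\in\{j_0,\dots,J\}$ consists of the actions $\mathcal A_j=\{2^{j-1}+1,\dots,2^j\}$. Set

$$n_j=2^{j-2},\quad m_j=\lfloor 2^{j-1}/j^4\rfloor,\quad q_j=1/m_j,\quad s_j=z(q_j),\quad \tau_j=\sigma_{2^j}\sqrt{1+1/j}.$$

For $i\in\mathcal A_j$, add independent Gaussian noise to $Y_i$ to obtain $\tilde Y_i$ with noise level $\sigma_{2^j}$. Draw a fresh $\xi_i\sim\mathcal N(0,1)$ and form a *selection score* and an *audit score*:

$$X_i=\tilde Y_i+\sigma_{2^j}\xi_i/\sqrt j,\qquad X_i'=\tilde Y_i-\sigma_{2^j}\sqrt j\,\xi_i .$$

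Their errors are independent Gaussians, with variances $\tau_j^2$ and $j\tau_j^2$.

In each level, fix $j^4$ disjoint *blocks* of $m_j$ actions. The *winner* of a block is its action with the largest selection score.

### 3.2 Weights

Let $\mathcal W=\{(w_j)_{j=j_0}^J: w_j\ge j^{-2},\ \sum_jw_j\le1\}$. Given shifts $b_j\ge0$, define

$$F_j(w,t)=n_j\,Q\Big(z(w/n_j)-\frac{t-b_j}{\tau_j}\Big).$$

This is $n_j$ times the probability that an action with reward $t$ has a selection score above $b_j+\tau_jz(w/n_j)$.

**Proposition 1 (One weight vector for all rewards).** *For all shifts $b_j\ge0$, there is $w\in\mathcal W$ such that*

$$\sum_jF_j(w'_j,t)\le C\rho(J)\sum_jF_j(w_j,t)\qquad\text{for all }w'\in\mathcal W\text{ and }t\ge\rho(J)\max_jb_j .$$

*The vector $w$ can be chosen measurably in the shifts.*

### 3.3 Prior-Free Selection

`pfS` runs one of four policies, chosen uniformly at random.

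**Pessimistic policy.** Return $\arg\max_i(Y_i-\sigma_ir_i)$, where $r_i=z\big(1/(16\,i\log^2(i+1))\big)$.

**Shortlist policy.** Let $\bar X_j'$ be the average audit score of the $j^4$ winners of level $j$. Choose the level that maximizes $\bar X'_j-\tau_j/j$, and return one of its winners uniformly at random.

**Greedy policy.** Let $\psi_j(t)=s_j^2\,\Psi(t/(\tau_js_j))$ for $t\ge0$. For each integer $k\ge1$ that some $\psi_j$ attains, let $j(k)$ be a level that attains it at the smallest $t$. With probability $1/(2k^2)$, return the winner of the first block of level $j(k)$. With the remaining probability, which exceeds $1/6$, return action 1.

**Threshold policy.** Split each level into $n_j$ calibration actions and $n_j$ test actions. Let $\hat y_j$ be the $\lceil2n_jq_j\rceil$-th largest selection score among the calibration actions, and set

$$\hat b_j=\big(\hat y_j-\tau_jz(q_j/2)\big)_+ .$$

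Take $w$ from Proposition 1 with shifts $\hat b_j$. A test action $i$ of level $j$ *passes* if $X_i\ge\hat b_j+\tau_jz(w_j/n_j)$. Return the passing action with the largest index, or action 1 if none passes.

## 4 Analysis

### 4.1 Main Results

**Theorem 1 (Upper bound).** *For every prior $\nu$ and noise profile $\sigma$,*

$$V_*(\nu,\sigma)\le C\,\frac{\sqrt{\log K}}{\log\log K}\;V(\mathtt{pfS};\nu,\sigma).$$

**Theorem 2 (Lower bound).** *For every $K\ge16$, there is a noise profile $\sigma$ such that every policy $\pi$ has a two-point prior $\nu$ with*

$$V_*(\nu,\sigma)\ge c\,\frac{\sqrt{\log K}}{\log\log K}\;V(\pi;\nu,\sigma).$$

Hence the price of an unknown prior is $\Theta(\sqrt{\log K}/\log\log K)$. The hard priors have a rare, isolated atom. The next result shows that regular priors cost only a constant.

**Theorem 3 (MHR priors).** *For every MHR prior $\nu$ and every $\sigma$,*

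$$V_*(\nu,\sigma)\le C\,V(\mathtt{pfS};\nu,\sigma).$$

The dependence on $K$ also disappears with slightly more data.

**Theorem 4 (Additional data).** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all $K$, $\nu$ and $\sigma$,*

$$V_*\big(\nu,(1+\epsilon)\sigma\big)\le C_\epsilon\,V(\mathtt{pfS};\nu,\sigma).$$

In terms of logged data, `pfS` has $(1+\epsilon)^2$ times as many samples per action as its competitor. It does not need to know $\epsilon$.

### 4.2 Sketch of Proof

This subsection gives intuition. The proofs are in the supplementary materials.

Suppose that almost all rewards are zero and a rare reward equals $t$. Take a group of $n$ actions with noise $\tau$, and write $s=z(1/n)$ and $u=t/\tau$. A policy that spends probability $w$ on this group finds the rare reward at a rate of about

$$w^{1-u/s}\,e^{su-u^2/2}.$$

The best group depends on $t$, and about $u$ different groups can each be best for some $t$. Hedging among them costs $u^{1-u/s}$, since the weight enters through a fractional power. This cost peaks at order $s/\log s$, and $s$ can be of order $\sqrt{\log K}$.

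For a general prior, moderate rewards shift the top scores of each level, and small shifts can change which level is best. The threshold policy estimates these shifts. The shortlist policy guarantees that large shifts already imply a large value. The pessimistic policy handles rewards that stand clear of the noise.

## 5 Conclusion

We determined the optimal approximation factor for prior-free selection under unequal Gaussian noise. One policy attains it, and that policy is within a constant factor for MHR priors or with slightly more data.

The results have three main limits. They compare values multiplicatively and do not compare regrets. They use Gaussian noise with known variances. Finally, the constants are large and we do not analyze the cost of computing the weights, so `pfS` is not yet a practical method.

---

# Supplementary Materials

## A Preliminaries

Let $\mathcal V=4V(\mathtt{pfS};\nu,\sigma)$. Each of the four policies has value at most $\mathcal V$. Write $[\theta]_\lambda=\theta\,\mathbb 1\{\theta>\lambda\}$.

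Since $z(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$, the numbers

$$s_j,\qquad z(q_j/2),\qquad r_{2^j},\qquad z(w/n_j)\ \text{ for } w\in[j^{-4},1]$$

all equal $(1+o(1))\sqrt{2j\log2}$, uniformly as $j\to\infty$. We take $j_0$ large enough that they lie in $[\sqrt j,\,2\sqrt j-2]$. We also require $j^4/2\le n_jq_j\le j^4$ and $\sum_{j\ge j_0}j^{-2}\le1/2$. A few further numerical inequalities below hold once $j_0$ is large.

### A.1 Gaussian Tails

**Lemma 1.**

*(a) If $a\le b$ and $b\ge0$, then $a(b-a)\le\log\frac{Q(a)}{Q(b)}\le(b+1)(b-a)$.*

*(b) If $a\le b$, then $u\mapsto\log\frac{Q(b-u)}{Q(a-u)}$ is nondecreasing and $(b-a)$-Lipschitz.*

*(c) For $u\ge0$, the function $T_u(p)=Q(z(p)-u)$ is concave and increasing, with $T_u(0)=0$. With $z=z(p)$,*

$$T_u(p)\ge p\,e^{zu-u^2/2}.$$

*If also $z\ge1$ and $u\le(1-\gamma)z$ for some $\gamma>0$, then $T_u(p)\le(2/\gamma)\,p\,e^{zu-u^2/2}$.*

*Proof.* Let $h=-Q'/Q$. The standard Mills ratio bounds give $0<h'<1$ and $h(x)>x$, as well as $h(x)\le x+1$ for $x\ge0$. Part (a) follows by integrating $h$ over $[a,b]$. The derivative in (b) is $h(b-u)-h(a-u)\in[0,b-a]$. For (c), $T_u'(p)=e^{uz(p)-u^2/2}$ is positive and nonincreasing in $p$, and $T_u(p)=p\,e^{zu-u^2/2}\,h(z)/h(z-u)$. ∎

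### A.2 Score Quantiles

Let $X^{(j)}=\theta+\tau_jZ$, with independent $\theta\sim\nu$ and $Z\sim\mathcal N(0,1)$. Define $y_j(p)$ by $\mathbb P(X^{(j)}\ge y_j(p))=p$, and set

$$\beta_j(p)=y_j(p)-\tau_jz(p),\qquad \mu_j(p)=\mathbb E[\theta\mid X^{(j)}\ge y_j(p)].$$

The Gaussian location family has monotone likelihood ratios. Thus the posterior mean of a nondecreasing function of $\theta$ is nondecreasing in the score. In particular, $\mu_j$ is nonincreasing.

**Lemma 2.** *The function $\beta_j$ is nonincreasing, and $0\le\beta_j\le\mu_j$.*

*Proof.* Drop the index $j$. Nonnegativity follows from $\theta\ge0$. Let $p<p'$ and $u=z(p)-z(p')$. By Jensen's inequality,

$$\mathbb P(X\ge y(p)-\tau u)=\mathbb E\,T_u\Big(Q\Big(\frac{y(p)-\theta}{\tau}\Big)\Big)\le T_u(p)=p'.$$

Hence $y(p')\le y(p)-\tau u$, that is, $\beta(p')\le\beta(p)$.

Every event $E$ of probability $p$ satisfies $\mathbb E[Z\mathbb 1_E]\le\int_0^pz$. Therefore $p\mu(p)\ge\int_0^py-\tau\int_0^pz=\int_0^p\beta\ge p\beta(p)$. ∎

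### A.3 An Upper Bound on the Bayes-Optimal Value

**Lemma 3.** *For every $\lambda\ge0$, there is $w\in\mathcal W$ such that*

$$V_*(\nu,\sigma)\le\lambda+2^{j_0}\bar\theta+48\sum_jn_j\,\mathbb E\big[[\theta]_\lambda\,\mathbb 1\{X^{(j)}\ge y_j(w_j/n_j)\}\big].$$

*Proof.* For a noise level $\varsigma$ and $p\ge0$, define

$$H_\varsigma(p)=\sup\big\{\mathbb E[[\theta]_\lambda\,\chi(\theta+\varsigma Z)]:\ 0\le\chi\le1,\ \mathbb E\chi(\theta+\varsigma Z)\le p\big\}.$$

This is concave and nondecreasing in $p$, with $H_\varsigma(0)=0$. It is nonincreasing in $\varsigma$, since noise can be added. For $p\in(0,1)$, monotone likelihood ratios imply that the supremum is attained by the threshold test that accepts with probability $p$.

Let $A$ be the Bayes-optimal action. We have $\theta_A\le\lambda+[\theta_A]_\lambda$, and the actions $i\le2^{j_0}$ contribute at most $2^{j_0}\bar\theta$. The other actions lie in the groups $\mathcal G_j=(2^j,2^{j+1}]\cap[K]$ for $j_0\le j\le J$.

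Fix $j$ and let $\varsigma=\sigma_{2^j}$. By independence, $\mathbb P(A=i\mid\theta_i,Y_i)$ depends only on $Y_i$. So action $i\in\mathcal G_j$ contributes at most $H_\varsigma(\mathbb P(A=i))$. Put $w_j=j^{-2}+\mathbb P(A\in\mathcal G_j)/4$, so that $w\in\mathcal W$. By concavity, $\mathcal G_j$ contributes at most $4n_jH_\varsigma(p)$, where $p=w_j/n_j\ge4^{-j}$.

It remains to replace $\varsigma$ by $\tau_j=\kappa\varsigma$, where $\kappa^2=1+1/j$. For every real $x$,

$$Q(x)/2\le Q(x/\kappa)\le\kappa\,Q(x)^{1/\kappa^2}.$$

Only the upper bound for $x>0$ needs an argument. There $h(x)/x$ is decreasing, so $Q(x/\kappa)\le\kappa Q(x)e^{(1-\kappa^{-2})x^2/2}$. The bound follows from $e^{x^2/2}\le1/Q(x)$.

Now apply the threshold that attains $H_\varsigma(p)$ at noise level $\tau_j$. It keeps at least half of its objective. By Jensen's inequality, it accepts with probability at most $\kappa p^{j/(j+1)}\le6p$. Hence $H_\varsigma(p)\le2H_{\tau_j}(6p)\le12H_{\tau_j}(p)$. ∎

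### A.4 Guarantees of the Simple Components

Let $v_j$ be the expected reward of a block winner at level $j$. For $\delta\in(0,1]$, let $N_\delta(t)=|\{i:t\ge(1+\delta)\sigma_ir_i\}|$.

**Lemma 4.**

*(a) $\bar\theta\le6\mathcal V$.*

*(b) If $\lambda\ge16\mathcal V/\delta$, then $\mathbb E[[\theta]_\lambda N_\delta(\theta)]\le16\mathcal V/\delta$.*

*(c) For every level, $\beta_j(q_j)\le\mu_j(q_j)\le e\,v_j\le6\mathcal V+6\tau_j/j$.*

*Proof.* (a) The greedy policy returns action 1 with probability at least $1/6$, independently of the data.

(b) We have $\sum_iQ(r_i)\le1/4$. Condition on the rewards and let $i'$ maximize $\theta_i-\sigma_ir_i$. With probability at least $1/4$, both $Z_{i'}\ge0$ and $Z_i\le r_i$ for all $i$. The pessimistic policy then earns at least $\theta_{i'}-\sigma_{i'}r_{i'}$. Thus

$$\mathbb E\max_i(\theta_i-\sigma_ir_i)_+\le4\mathcal V.$$

The variables $\zeta_i=[\theta_i]_\lambda\mathbb 1\{\theta_i\ge(1+\delta)\sigma_ir_i\}$ therefore satisfy $\mathbb E\max_i\zeta_i\le8\mathcal V/\delta$. A nonzero $\zeta_i$ exceeds $\lambda$, so all of them vanish with probability at least $1/2$. By independence,

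$$\mathbb E\max_i\zeta_i\ge\sum_i\mathbb E[\zeta_i]\,\mathbb P(\zeta_l=0\text{ for all }l\ne i)\ge\tfrac12\,\mathbb E[[\theta]_\lambda N_\delta(\theta)].$$

(c) The first inequality is Lemma 2. An action wins its block if it alone exceeds $y_j(q_j)$. Hence $v_j\ge\mu_j(q_j)(1-q_j)^{m_j-1}\ge\mu_j(q_j)/e$.

Now condition on the rewards and the selection scores. Let $\Theta_j$ be the average reward of the winners of level $j$. Then $\bar X_j'-\Theta_j\sim\mathcal N(0,\tau_j^2/j^3)$. With probability at least $1-\sum_j2Q(\sqrt j)\ge1/2$, we have $|\bar X'_j-\Theta_j|\le\tau_j/j$ for all $j$. On this event, the level chosen by the shortlist policy has average reward at least $\Theta_j-2\tau_j/j$ for every $j$. Rewards are nonnegative, so $\mathcal V\ge\frac12(v_j-2\tau_j/j)$. ∎

## B Proof of Proposition 1

Write $u_j=(t-b_j)/\tau_j$ and

$$f_j(w,t)=w\exp\big(z(w/n_j)\,u_j-u_j^2/2\big).$$

For the values of $t$ in the statement, $t/(2\tau_j)\le u_j\le t/\tau_j$. Lemma 1(c) then gives $F_j\ge f_j$ and

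$$F_j(\alpha w,t)\ge\alpha F_j(w,t)\qquad\text{for }\alpha\in[0,1].\tag{1}$$

**Reduction to one class.** Partition the levels into consecutive classes $\mathcal C=\{j\le J:M\le j<1.01M\}$, where $M$ is the first level of the class. We will find $\omega\in[0,1]^{\mathcal C}$ with $\sum_j\omega_j\le1$ such that, for all $w'$ and $t$ in the statement,

$$\sum_{j\in\mathcal C}F_j(w'_j,t)\le C\rho(M)\sum_{j\in\mathcal C}F_j(\omega_j,t).\tag{2}$$

This suffices. The values of $M$ grow geometrically and $\rho(M)\le\rho(J)(M/J)^{1/4}$, so $\sum_{\mathcal C}\rho(M)\le C\rho(J)$. For small $c$, the weights

$$w_j=j^{-2}+c\,\frac{\rho(M)}{\rho(J)}\,\omega_j$$

sum to at most $3/4$. By (1) and (2), they satisfy the proposition.

They still do after being rounded up to nearby rationals. For a fixed vector, validity is a closed condition on the shifts. Taking the first valid rational vector in a fixed enumeration is therefore a measurable choice.

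Now fix a class. Write

$$\rho=\rho(M),\qquad s=z(1/n_M),\qquad \tau=\min_{j\in\mathcal C}\tau_j,\qquad x=t/\tau .$$

For $j\in\mathcal C$ and $w\in[M^{-4},1]$, we have $s\le z(w/n_j)\le1.01s$. Also $\sqrt M\le s\le2\sqrt M$ and $w'_j\ge M^{-3}$.

We split the left side of (2) into three parts. We build a finite family of vectors in $[0,1]^{\mathcal C}$ that does not depend on $(w',t)$ and has total mass at most $C$. Each part will be at most $C\rho\sum_jF_j(\omega'_j,t)$ for some member $\omega'$ of the family. By (1), the normalized sum of the family then satisfies (2).

**Part I: levels with $u_j\ge0.6s$.** Add the vector whose entries all equal $1/M$. Let $z_1=z(1/n_j)$ and $z_2=z(1/(Mn_j))$. Lemma 1(a) gives $z_2-z_1\le(\log M)/s$. By Lemma 1(b) and then 1(a),

$$\frac{F_j(1/M,t)}{F_j(1,t)}\ge\frac{Q(z_2-0.6s)}{Q(z_1-0.6s)}\ge e^{-(0.41s+1)(z_2-z_1)}\ge M^{-0.42}.$$

Since $F_j(w'_j,t)\le F_j(1,t)$ and $M^{0.42}\le C\rho$, this handles Part I.

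Every remaining level has $u_j<0.6s$. Lemma 1(c) gives

$$F_j(w_j',t)\le5f_j(w_j',t).\tag{3}$$

**Part II: remaining levels with $\tau_j>5\tau$, and all remaining levels if $x\notin(1/s,2s)$.** Add the unit vector at a level $j_1$ with $\tau_{j_1}=\tau$. Since $u_{j_1}\ge x/2$, Lemma 1(c) with $u=\min\{x/2,s\}$ gives

$$F_{j_1}(1,t)\ge\exp\big(\min\{sx/4,\ s^2/2\}\big).$$

The exponent in $f_j(w'_j,t)$ is at most $1.01su_j-u_j^2/2\le0.426s^2$. If $\tau_j>5\tau$, it is also at most $sx/4$. If $x\le1/s$, it is at most $1.01$. In each case of Part II, the exponent is thus at most $1.01+\log F_{j_1}(1,t)$. By (3), Part II is at most $15F_{j_1}(1,t)$.

**Part III: all other levels.** These lie in $\mathcal S=\{j\in\mathcal C:\tau_j\le5\tau\}$, and $1/s<x<2s$. Cover this range by the $\mathcal O(\log M)$ intervals $[U,2U]$, where $U=2^k/s<2s$ and $k\ge0$. We only need those with $2U\tau\ge\rho\max_jb_j$. Fix one, so that $b_j/\tau_j\le2U/\rho$ on $\mathcal S$.

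Let $\Omega=\{w\in[M^{-3},1]^{\mathcal S}:\sum_jw_j\le1\}$. For every real $x$, define

$$\Lambda_w(x)=\frac{x^2}2+\log\sum_{j\in\mathcal S}f_j(w_j,\tau x),\qquad \Lambda(x)=\max_{w\in\Omega}\Lambda_w(x).$$

Since $\tau\le\tau_j$, each $\Lambda_w$ is a log-sum-exp of convex functions. So $\Lambda_w$ and $\Lambda$ are convex.

We first show that $\Lambda$ is nearly linear. For $w\in\Omega$, Lemma 1(a) gives $z(w_j/n_j)=z(1/n_j)+\mathcal O((\log M)/s)$. Hence, for $x\in[0,3U]$,

$$\log f_j(w_j,\tau x)=z(1/n_j)\frac{\tau}{\tau_j}\,x+\mathcal O\Big(\log M+\frac{sU}{\rho}+U^2\Big).$$

Let $\eta=\max_{j\in\mathcal S}z(1/n_j)\tau/\tau_j$. Since $s/\rho\le2\log M$ and $|\mathcal S|\le M$,

$$|\Lambda(x)-\eta x|\le D:=C(U+\log M)^2\qquad\text{on }[0,3U].$$

For $x\in[U,2U]$, choose a maximizer $w^x\in\Omega$ and let $d(x)=\Lambda_{w^x}'(x)$. This is a subgradient of $\Lambda$, so $d$ is nondecreasing. Comparing with the points $x\pm U$ gives $|d(x)-\eta|\le2D/U$.

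Cut each of $[U,2U]$ and $[\eta-2D/U,\eta+2D/U]$ into $N=\lceil2\sqrt D\rceil$ equal intervals. By monotonicity, the pairs $(x,d(x))$ occupy at most $2N$ cells. Pick a representative $x'$ in each occupied cell. For $x$ in the same cell, convexity gives

$$\Lambda(x)-\Lambda_{w^{x'}}(x)\le(d(x)-d(x'))(x-x')\le4D/N^2\le1.$$

Together with (3), this shows that Part III is at most $5e\sum_{j\in\mathcal S}f_j(w_j^{x'},t)$.

For each representative, add the vector $\alpha_Uw^{x'}$ to the family, where

$$\alpha_U=\rho^{-1-U/(11s)}\ge1/M.$$

For $w\in[M^{-3},1]$, Lemma 1(a) gives $z(\alpha_Uw/n_j)-z(w/n_j)\ge(\log\rho)/(1.1s)$. Also $u_j\ge U/10$ on $\mathcal S$. Therefore

$$F_j(\alpha_Uw,t)\ge f_j(\alpha_Uw,t)\ge\alpha_U\,\rho^{U/(11s)}f_j(w,t)=f_j(w,t)/\rho .$$

This handles Part III.

**Total mass.** Parts I and II added mass at most 2. The values of $U$ form a geometric sequence of ratio 2, so Part III added at most

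$$\frac C\rho\sum_U(U+\log M)\,e^{-U\log\rho/(11s)}\le\frac C\rho\Big(\frac{s}{\log\rho}+\log^2M\Big)\le C.\qquad∎$$

## C Proof of Theorem 1

**Step 1: Calibration.** Let $\mathcal E$ be the event that $y_j(4q_j)\le\hat y_j\le y_j(q_j)$ for all $j$. Chebyshev's inequality for the two binomial counts bounds the failure probability at level $j$ by $2/(n_jq_j)\le4/j^4$. Thus $\mathbb P(\mathcal E)>1/2$.

Let $R$ be the value of the threshold policy conditional on the calibration scores. By Markov's inequality, $\mathbb P(R\le2\mathcal V)\ge1/2$. Fix calibration scores for which both $\mathcal E$ and $R\le2\mathcal V$ hold. The shifts $\hat b_j$ and weights $w_j$ are now fixed, and the test actions keep their original independent distributions.

Lemma 1(a) gives $z(q_j/2)-s_j\ge(\log2)/(2\sqrt j)\ge6/j$. So $\mathcal E$ and Lemma 4(c) imply

$$\hat b_j\le\min\{\beta_j(q_j),\,6\mathcal V\},\qquad \mathbb P\big(X^{(j)}\ge\hat b_j+\tau_jz(q_j/2)\big)\le4q_j.\tag{4}$$

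**Step 2: Few actions with small rewards pass.** Let $\ell_j=\tau_j\sqrt j/\log j$, which is nondecreasing in $j$. Put $z_1=z(q_j/2)$ and $z_2=z(w_j/n_j)$. Since $1\le Q(z_1)/Q(z_2)\le j^6$, we have $0\le z_2-z_1\le6(\log j)/\sqrt j$.

If $\theta\le\ell_j$, then $u=(\theta-\hat b_j)/\tau_j\le\sqrt j/\log j$. Lemma 1(b) gives

$$Q(z_2-u)\le e^6\,\frac{Q(z_2)}{Q(z_1)}\,Q(z_1-u).$$

Integrate over $\theta\le\ell_j$ and use (4). A test action of level $j$ passes and has reward at most $\ell_j$ with probability at most $8e^6w_j/n_j\le1/4$. Over all test actions, these probabilities sum to at most $8e^6$.

**Step 3: The value of the passing actions.** For a test action $i$ of level $j$, let $\eta_i=\mathbb P(i\text{ passes},\ \theta_i>\ell_j)$. Sums in this step run over test actions. Let $i_*$ be the largest test index with $\sum_{i\ge i_*}\eta_i>1/4$, or 0 if there is none.

Each test action $i>i_*$ passes with probability at most $1/2$, and these probabilities sum to at most $8e^6+1/4$. So with probability at least $c$, none of them passes. By independence,

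$$c\sum_{i\ge i_*}\mathbb E[\theta_i\mathbb 1\{i\text{ passes}\}]\le R\le2\mathcal V.\tag{5}$$

Suppose that $i_*>0$, and let $j_*$ be its level. The sum in (5) is at least $\ell_{j_*}/4$, so $\ell_{j_*}\le C\mathcal V$. Consequently,

$$\sigma_ir_i\le2\tau_{j_*}\sqrt{j_*}\le C\,\mathcal V\log J\qquad\text{for all }i<i_*.\tag{6}$$

**Step 4: Comparison with the Bayes-optimal value.** Let $\lambda=C_1\rho(J)\mathcal V$, where $C_1$ is a large absolute constant. By (4) and (6), we can ensure that $\lambda\ge16\mathcal V$, that $\lambda\ge\rho(J)\max_j\hat b_j$, and that $\lambda\ge2\sigma_ir_i$ for all $i<i_*$.

Lemma 4(b) with $\delta=1$ gives $\sum_{i<i_*}\mathbb E[[\theta_i]_\lambda]\le16\mathcal V$. Define $F_j$ with the shifts $\hat b_j$. Adding (5), we get

$$\mathbb E\Big[[\theta]_\lambda\sum_jF_j(w_j,\theta)\Big]=\sum_{\text{test }i}\mathbb E\big[[\theta_i]_\lambda\mathbb 1\{i\text{ passes}\}\big]\le C\mathcal V.\tag{7}$$

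Let $w'$ be the vector from Lemma 3. Since $w'_j/n_j\le q_j$, Lemma 2 and (4) give $y_j(w_j'/n_j)\ge\hat b_j+\tau_jz(w_j'/n_j)$. Therefore

$$V_*\le\lambda+2^{j_0}\bar\theta+48\,\mathbb E\Big[[\theta]_\lambda\sum_jF_j(w'_j,\theta)\Big]\le C\rho(J)\mathcal V,$$

by Lemma 4(a), Proposition 1 and (7). Finally, $\rho(J)\le C\rho(\log K)$. ∎

## D Proof of Theorem 2

Let $m=\lfloor\rho(\log K)\rfloor$ and $B=m\log m\le\frac12\sqrt{\log K}$. We may assume that $m$ exceeds any fixed constant, since otherwise the claim follows from $V_*\ge V$.

**Construction.** For each type $j\in\{m+1,\dots,2m\}$, define

$$\varsigma_j=(3-j/m)^{-1/2},\qquad x_j=\varsigma_j\Big(B-\frac{j^2}{4m}\Big)\in[B/2,B],\qquad k_j=\lceil1/Q(x_j)\rceil.$$

Create $k_j$ actions with noise $\varsigma_j$. Since $k_j\le e^{B^2}\le K^{1/4}$, this uses at most $K$ actions. Give all remaining actions noise $2mK$.

For $l\in\{m+1,\dots,2m\}$, let $\nu_l$ put mass $K^{-2}$ at $l$ and the rest at 0. Set $u_{jl}=l/\varsigma_j\in[m,3m]$ and $\phi_{jl}=x_ju_{jl}-u_{jl}^2/2$. Direct expansion gives

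$$\phi_{ll}-\phi_{jl}=\frac{l(j-l)^2}{4m}\ge\frac{(j-l)^2}4.\tag{8}$$

Also $\phi_{ll}\ge m(B/2-3m/2)\ge\log m$.

**The Bayes-optimal value.** Consider a policy that returns an action of type $l$ whenever it is the only one of that type with $Y_i\ge\varsigma_lx_l$. Count only outcomes with exactly one nonzero reward. By Lemma 1(c),

$$V_*(\nu_l,\sigma)\ge\frac l{K^2}(1-K^{-2})^{K-1}\,k_l\,Q(x_l-u_{ll})\,(1-Q(x_l))^{k_l-1}\ge\frac{l\,e^{\phi_{ll}}}{8K^2}.\tag{9}$$

**An arbitrary policy.** Let $p_i$ be the probability that $\pi$ selects $i$ when all rewards are zero. Put $w_j=\max\{1/m,\sum_{i\text{ of type }j}p_i\}$. Then $w_j\le1$ and $\sum_jw_j\le2$.

Let $p_{il}$ be the probability that $\pi$ selects $i$ when $\theta_i=l$ and all other rewards are zero. For $i$ of type $j$, the Neyman–Pearson lemma gives $p_{il}\le T_{u_{jl}}(p_i)$.

Since $Q(x_j)/(2m)\le w_j/k_j\le Q(x_j)$, Lemma 1(a) gives

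$$x_j\le z(w_j/k_j)\le x_j+\frac{\log(2m)}{x_j}.$$

Moreover, $u_{jl}\le0.6x_j$ and $u_{jl}\log(2m)/x_j\le12$. By Lemma 1(c),

$$\sum_{i\text{ of type }j}p_{il}\le k_jT_{u_{jl}}(w_j/k_j)\le5e^{12}\,w_j\,e^{\phi_{jl}}.$$

Let $G_l$ be the sum of $p_{il}$ over all actions that have a type. By (8),

$$\sum_lG_le^{-\phi_{ll}}\le C\sum_jw_j\sum_le^{-(j-l)^2/4}\le C.$$

Hence some $l$ has $G_l\le Ce^{\phi_{ll}}/m$.

For each remaining action, total variation gives $p_{il}\le p_i+1/K$, so these actions add at most 2 to the sum. Two or more rewards are nonzero with probability at most $K^{-2}$. Therefore

$$V(\pi;\nu_l,\sigma)\le\frac l{K^2}(G_l+3)\le\frac{C\,l\,e^{\phi_{ll}}}{mK^2}.$$

Comparing with (9) completes the proof. ∎

## E Proof of Theorem 3

We use two properties of MHR distributions. First, if $\zeta\ge0$ is MHR with mean $\mu>0$, then

$$\mathbb E[\zeta e^{\zeta/(4\mu)}]\le C\mu.\tag{10}$$

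Indeed, $\mathbb P(\zeta>2\mu)\le1/2$, so log-concavity gives $\mathbb P(\zeta>x)\le2^{-x/(2\mu)}$ for $x\ge2\mu$.

Second, let $\theta$ be MHR and $X=\theta+\tau Z$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence

$$(x,y)\mapsto\mathbb P(\theta>x,\ X>y)=\int\mathbb P(\theta>\max\{x,y-\tau a\})\,\frac{e^{-a^2/2}}{\sqrt{2\pi}}\,da$$

is log-concave. So $X$ is MHR, and so is $\theta$ conditional on $X\ge y$.

Let $p_j=1/(j^2n_j)$. Lemma 3 with $\lambda=0$ and the monotonicity of $\mu_j$ give $V_*\le2^{j_0}\bar\theta+48\max_j\mu_j(p_j)$. By Lemma 4(a), it suffices to show that $\mu_j(p_j)\le C\mathcal V$. Fix $j$, and write $\tau=\tau_j$ and $X=X^{(j)}$.

**Case 1: $\tau\ge8\sqrt j\,\bar\theta$.** Since $y_j(p_j)\ge\tau z(p_j)$, Lemma 1(a) gives $\mathbb P(X\ge y_j(p_j)\mid\theta)\le p_je^{2\sqrt j\,\theta/\tau}$. By (10),

$$\mu_j(p_j)\le\mathbb E[\theta e^{\theta/(4\bar\theta)}]\le C\bar\theta\le C\mathcal V.$$

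**Case 2: $\tau<8\sqrt j\,\bar\theta$.** Lemma 4(a,c) gives $\mu:=\mu_j(q_j)\le C\mathcal V$. We show that $\mu_j(p_j)\le C\mu$.

Let $S(x)=\mathbb P(X\ge x)$, $y=y_j(q_j)$ and $\Delta=y_j(p_j)-y\ge0$. Lemma 2 gives $0<y\le\mu+2\tau\sqrt j$. Since $\log S$ is concave and $S(0)\ge1/2$,

$$\Delta\le y\,\frac{\log(q_j/p_j)}{\log(1/(2q_j))}\le\frac{12\log j}{j}\,(\mu+2\tau\sqrt j)\le\frac{\max\{\mu,\tau\}}4.$$

Suppose that $\mu\ge\tau$. Gaussian integration by parts gives the integrated form of Tweedie's formula,

$$\mathbb E[\theta\mid X\ge x]=x+\mathbb E[X-x\mid X\ge x]+\tau^2\,\frac{S'(x)}{S(x)}.$$

The last two terms are nonincreasing in $x$ because $S$ is log-concave. Hence $\mu_j(p_j)\le\mu+\Delta\le2\mu$.

Suppose instead that $\mu<\tau$, so that $\Delta/\tau^2\le1/(4\mu)$. Let

$$L(\theta)=\frac{Q((y+\Delta-\theta)/\tau)}{Q((y-\theta)/\tau)}.$$

Lemma 1(b) gives $L(0)\le L(\theta)\le L(0)e^{\theta/(4\mu)}$. Applying (10) to $\theta$ conditional on $X\ge y$, we get

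$$\mu_j(p_j)=\frac{\mathbb E[\theta L(\theta)\mid X\ge y]}{\mathbb E[L(\theta)\mid X\ge y]}\le\mathbb E[\theta e^{\theta/(4\mu)}\mid X\ge y]\le C\mu.\qquad∎$$

## F Proof of Theorem 4

Let $\delta=\epsilon/10$, $\lambda=16\mathcal V/\delta$ and $g(t)=\max_j\psi_j((1-\delta)t)$. Apply Lemma 3 to the profile $(1+\epsilon)\sigma$, and use the nonnegativity in Lemma 2. For some $w\in\mathcal W$,

$$V_*(\nu,(1+\epsilon)\sigma)\le\lambda+2^{j_0}\bar\theta+48\,\mathbb E\Big[[\theta]_\lambda\sum_jG_j(\theta)\Big],\tag{11}$$

where $G_j(t)=n_jQ\big(z(w_j/n_j)-\frac{t}{(1+\epsilon)\tau_j}\big)$.

**Step 1: Bounding the competitor.** Choose $j_\epsilon$, depending only on $\epsilon$, such that for all $j\ge j_\epsilon$,

$$s_j\le z(w_j/n_j)\le(1+\delta^2)s_j,\qquad r_{2^j}\le(1+\delta^2)s_j.$$

We claim that

$$\sum_jG_j(t)\le2^{j_\epsilon}+N_\delta(t)+\delta^{-1}e^{(1-\delta^2)g(t)}.\tag{12}$$

The levels $j<j_\epsilon$ give the first term. For $j\ge j_\epsilon$, let $x=t/(\tau_js_j)$. If $x\ge1+2\delta$, then $N_\delta(t)$ counts every action of $\mathcal A_j$, and $G_j\le|\mathcal A_j|$. These levels give the second term.

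If $x<1+2\delta$, put $a=x/(1+\epsilon)$ and $a'=(1+4\delta)a$. Then $a'\le\min\{1,(1-\delta)x\}$, so $1-a\ge4\delta/(1+4\delta)\ge2.8\delta$. It follows that

$$\Psi((1-\delta)x)-\Psi(a)\ge(a'-a)\Big(1-\frac{a+a'}2\Big)\ge2\delta a(1-a)\ge5\delta^2\,\Psi(a).$$

Lemma 1(c) with $\gamma=2\delta$ gives $G_j(t)\le\delta^{-1}w_j\exp\big(s_j^2(\Psi(a)+\delta^2a)\big)$. Since $a\le2\Psi(a)$, the exponent is at most

$$\frac{1+2\delta^2}{1+5\delta^2}\,s_j^2\,\Psi((1-\delta)x)\le(1-\delta^2)\,g(t).$$

Summing over these levels proves (12).

**Step 2: Bounding the greedy policy.** By Lemma 4(c) and the definition of $\mu_j$,

$$e\,v_j\ge\mu_j(q_j)=\mathbb E\Big[\theta\,\frac{Q\big(s_j-(\theta-\beta_j(q_j))/\tau_j\big)}{Q(s_j)}\Big].$$

If $\theta>\lambda$, the same lemma gives $\beta_j(q_j)\le\delta\theta+6\tau_j/j$. With $u=(1-\delta)\theta/\tau_j$, the ratio above is then at least

$$\frac{Q(s_j+6/j-u)}{Q(s_j)}\ge\frac{Q(s_j-u)}{2Q(s_j)}\ge\frac12\,e^{\psi_j((1-\delta)\theta)}.$$

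The first inequality uses Lemma 1(a,b). The second uses Lemma 1(c) at $\min\{u,s_j\}$. Averaging over the choices of the greedy policy gives

$$\mathcal V\ge c\,\mathbb E\Big[[\theta]_\lambda\sum_kk^{-2}e^{\psi_{j(k)}((1-\delta)\theta)}\Big].$$

If $g(\theta)\ge1$, take $k=\lfloor g(\theta)\rfloor$. The definition of $j(k)$ gives $\psi_{j(k)}((1-\delta)\theta)\ge k$. Lemma 4(a) covers the case $g(\theta)<1$. Thus

$$\mathbb E\Big[[\theta]_\lambda\,\frac{e^{g(\theta)}}{(1+g(\theta))^2}\Big]\le C\mathcal V.\tag{13}$$

**Step 3: Combining the bounds.** Substitute (12) into (11). Bound the first two terms of (12) by Lemma 4(a) and 4(b). Bound the third by (13), using $e^{-\delta^2g}(1+g)^2\le C\delta^{-4}$ for $g\ge0$. This gives $V_*(\nu,(1+\epsilon)\sigma)\le C_\epsilon\mathcal V$. ∎
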